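\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts,amssymb,hyperref}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Img}{\operatorname{Im}}

\begin{document}

\title{Robinson's Error Bound for Cone-Affine Inclusions Is Sharp up to a Constant Exactly When the Cone Is Gromov Hyperbolic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharpness of Robinson's Error Bound}
\institute{}
\maketitle

\begin{abstract}
Robinson's error bound says that the best constant $H$ in the inequality $d(x,S)\le H\,d(Ax+b,K)$ is at most the diameter of the solution set $S$ divided by the Slater margin. We determine when this estimate has the right order. For a regular cone $K\subset\R^m$ with $m\ge3$, it is sharp up to a factor depending only on $K$, for all strictly feasible affine inclusions with bounded solution sets, if and only if the Hilbert metric of $K$ is Gromov hyperbolic. For the same inclusions, these cones are also characterized by the uniform stability of $H$ under perturbations of $b$, and by the sharpness of Slater's bound on Lagrange multipliers. They form a proper subclass of the smooth cones. For order-unit norms, we bound the worst factor from above and below in terms of the hyperbolicity constant alone. For $p$-cones with their natural norms the factor is bounded independently of the dimension, and for the second-order cone we obtain an exact formula for $H$.
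\end{abstract}

\section{Introduction}

Let $K\subset\R^m$, $m\ge3$, be a regular cone, that is, a pointed closed convex cone with nonempty interior. Given a linear map $A:\R^n\to\R^m$ and a vector $b\in\R^m$, we consider the cone-affine inclusion
\begin{equation}\label{inclusion}
h(x):=Ax+b\in K
\end{equation}
and its solution set $S=S(A,b)$. The best constant in a global error bound for \eqref{inclusion} is
\begin{equation}\label{best}
H(A,b):=\sup_{x\notin S}\frac{d(x,S)}{d(h(x),K)}.
\end{equation}
It converts residuals into distances, and so it governs exact penalty parameters, the sensitivity of $S$, and linear convergence rates.

Much is known about when \eqref{best} is finite. Hoffman \cite{Hoffman} proved finiteness for consistent polyhedral systems, and general cones are treated in \cite{BurkeDeng,BurkeTseng}. Ng and Yang \cite{NgYang} listed the cases in which \eqref{best} is finite for the second-order cone; see also \cite{Chieu} for local error bounds over this cone. Huy, Hung, Tuyen and Tuan \cite{HHTT}, whose paper is our starting point, extended the list of Ng and Yang to all smooth cones, including $p$-cones and circular cones. These classifications do not say how large the constant is.

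The basic estimate of its size is due to Robinson \cite{Robinson}. We call the pair $(A,b)$ \textit{admissible} if $n\ge1$, the set $S$ is bounded, and the Slater constraint qualification (SCQ) holds, i.e., $h(x_0)\in\Int K$ for some $x_0$. For such pairs,
\begin{equation}\label{robinson}
H(A,b)\le\frac{\diam S}{\rho(A,b)},\qquad\text{where }\ \rho(A,b):=\max_{x\in S}d(h(x),\bd K)
\end{equation}
is the \textit{Slater margin}. Versions for unbounded solution sets appear in \cite{LiSinger}. Quotients of this type also serve as condition numbers for first-order methods \cite{XiongFreund}.

It is harder to bound $H(A,b)$ from below. Exact expressions exist, but they are suprema of local quantities over many points \cite{AzeCorvellec,Camacho,LewisPang} or, for polyhedra, maxima over subsystems \cite{Pena}. For semidefinite systems, the tightness of explicit error bounds was recently studied along particular sequences of instances \cite{Nishijima}. The behavior of Hoffman constants under perturbation of the data is a further difficulty, examined for linear inequalities in \cite{AzeCorvellec,LuoTseng}.

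We ask for which cones the estimate \eqref{robinson} has the right order for \textit{every} admissible pair, and for which cones $H$ is uniformly stable. The two questions have the same answer, which is a condition of negative curvature for the Hilbert metric. Gromov hyperbolicity of this metric was studied by Karlsson and Noskov \cite{KarlssonNoskov}. It was characterized by Benoist \cite{Benoist} through quasisymmetric convexity of the boundary, and in \cite{CVV} through areas of ideal triangles. To our knowledge, it has not previously been related to error bound constants. We prove the following.

\medskip
$\bullet$ The estimate \eqref{robinson} can be reversed, up to a factor depending only on $K$, for all admissible pairs if and only if $K$ is Gromov hyperbolic. This is also equivalent to the uniform stability of $H$ under perturbations of $b$ by a fixed fraction of the Slater margin, and to the sharpness of Slater's bound on Lagrange multipliers (Theorem \ref{main}). Smoothness of $K$ is necessary, but it is not sufficient even for semialgebraic cones (Example \ref{example}).

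\medskip
$\bullet$ For order-unit norms, the worst loss in the radius form of Robinson's bound lies between $\frac13\exp(\Delta/12)$ and $\exp(4\Delta)$ in every dimension, where $\Delta$ is the hyperbolicity constant (Theorem \ref{main}). The upper estimate extends to unbounded solution sets when $A\ne0$, $b\notin\Img A$ and the SCQ holds (Theorem \ref{unbounded}). For Gromov hyperbolic cones, this makes the classification in \cite{HHTT} quantitative.

\medskip
$\bullet$ For the $p$-cone with its natural norm, the loss is at most $2\max\{p,p/(p-1)\}$ (Theorem \ref{pcone}). For the second-order cone it is at most $2$, and we give an exact formula for $H$ that covers all admissible pairs (Theorem \ref{soc}). The linear images of the second-order cone are the only cones with loss at most $2$ in every order-unit norm (Theorem \ref{rigidity}).

\medskip
Section 2 fixes notation and recalls known facts. Section 3 contains the geometric part of the argument. The main theorem is proved in Section 4, and particular cones are treated in Section 5. Section 6 closes with some open questions.

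\section{Preliminaries}

The space $\R^n$ carries an arbitrary norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The Euclidean norm of $\R^m$ is denoted by $\|\cdot\|_2$, and it is the norm of $\R^m$ used in \eqref{best} and \eqref{robinson}. We write $N_C(x)$ for the normal cone of a convex set $C$ at $x$, and $C^\circ$ for the polar of a cone $C$. Throughout, $K\subset\R^m$ is a regular cone, $m\ge3$, $K^*:=-K^\circ$, and $y\preceq z$ means $z-y\in K$.

For $e\in\Int K$, the set $B_e:=\{\gamma\in K^*:\ip{\gamma}{e}=1\}$ is convex and compact. Put
\[
\lambda_e(y):=\max\{t:te\preceq y\}=\min_{\gamma\in B_e}\ip{\gamma}{y},\qquad
\|y\|_e:=\max_{\gamma\in B_e}|\ip{\gamma}{y}|.
\]
The function $\lambda_e$ is concave, positively homogeneous and $1$-Lipschitz for the \textit{order-unit norm} $\|\cdot\|_e$, and $\lambda_e(y+te)=\lambda_e(y)+t$. If $0\preceq y\preceq z$, then $\|y\|_e\le\|z\|_e$. In this norm, the distance from $y$ to $K$ is $\max\{0,-\lambda_e(y)\}$, and the distance from $y\in K$ to $\bd K$ is $\lambda_e(y)$.

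The cone $K$ is \textit{smooth} if the sum of any two linearly independent vectors of $K$ lies in $\Int K$, and $N_K(\xi)$ is a ray for every $\xi\in\bd K\setminus\{0\}$; see \cite{RoshchinaTuncel} and \cite[Sect.~3]{HHTT}. In that case, exactly one $\alpha\in B_e$ satisfies $\ip{\alpha}{\xi}=0$. We call it the \textit{normal at} $\xi$. It is the only supergradient of $\lambda_e$ at $\xi$, so $\lambda_e$ is differentiable at $\xi$ with gradient $\alpha$.

For $x,y\in\Int K$, let $M(x/y):=\min\{t:x\preceq ty\}$. Clearly $M(x/z)\le M(x/y)M(y/z)$. The \textit{Hilbert metric}
\[
d_K(x,y):=\log\big(M(x/y)M(y/x)\big)
\]
is continuous and is a metric on the set of rays in $\Int K$. It satisfies
\begin{equation}\label{hilbert}
d_K(e,x)=\log\frac{\|x\|_e}{\lambda_e(x)},\qquad d_K(x,z)+d_K(z,y)=d_K(x,y)
\end{equation}
whenever $z$ is a nonzero nonnegative combination of $x$ and $y$; see \cite[Chap.~2]{LemmensNussbaum}. The \textit{Gromov product} at $e$ is
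\[
(x|y):=\tfrac12\big(d_K(e,x)+d_K(e,y)-d_K(x,y)\big).
\]
For every $z$ as in \eqref{hilbert}, the triangle inequality gives
\begin{equation}\label{product}
(x|y)\le d_K(e,z).
\end{equation}

\begin{definition}
{\rm The \textit{hyperbolicity constant} of $K$ at $e$ is
\[
\Delta_e:=\sup_{x,y,z\in\Int K}\big[\min\{(x|y),(y|z)\}-(x|z)\big]\in[0,\infty].
\]
The cone $K$ is \textit{Gromov hyperbolic} if $\Delta_e<\infty$.}
\end{definition}

This is Gromov's definition, and the finiteness of $\Delta_e$ does not depend on $e$ \cite{BridsonHaefliger,Gromov}. The notion is different from that of a hyperbolicity cone of a polynomial. We need one known result.

\begin{theorem}\label{known}{\rm (see \cite{Benoist,KarlssonNoskov})}
If $K$ is Gromov hyperbolic, then its compact cross-sections are strictly convex with $C^1$ boundary. In other words, $K$ is smooth.
\end{theorem}

Examples of Gromov hyperbolic cones are the cones over convex bodies whose boundary is $C^2$ with positive curvature \cite{KarlssonNoskov} or real analytic \cite{Benoist}.

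We return to \eqref{inclusion}. Let $H_e$ and $\rho_e$ be the quantities $H$ and $\rho$ computed with $\|\cdot\|_e$ in place of $\|\cdot\|_2$. For an admissible pair, $\rho_e(A,b)=\max_x\lambda_e(h(x))$. This is also the $\|\cdot\|_e$-distance from $b$ to the right-hand sides that make \eqref{inclusion} inconsistent.

Assume the SCQ, and let $S_\infty:=\{x:Ax\in K\}$ be the recession cone of $S$. Denote by $D(x_0)\in[0,\infty]$ the Hausdorff distance between $S$ and $x_0+S_\infty$. We define \textit{Robinson's constant} by
\begin{equation}\label{Rdef}
R_e(A,b):=\inf\Big\{\frac{D(x_0)}{\lambda_e(\sigma h(x_0))}:\ x_0\in\R^n,\ \sigma\in\{1,-1\},\ \sigma h(x_0)\in\Int K\Big\}.
\end{equation}

Let $(A,b)$ be admissible. Then $S_\infty=\{0\}$, so $A\neq0$, and
\begin{equation}\label{positive}
Au+sb\in\Int K\quad\Longrightarrow\quad s>0.
\end{equation}
Indeed, if $s\le0$ and $x\in S$, then $A(u-sx)=(Au+sb)-sh(x)\in\Int K$, which contradicts $S_\infty=\{0\}$. It follows that $b\notin\Img A$ and that only $\sigma=1$ occurs in \eqref{Rdef}. Moreover, $D(x_0)=\max_{x\in S}\|x-x_0\|$, and
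\begin{equation}\label{basic}
H_e\le R_e,\qquad \frac{\diam S}{2\rho_e}\le R_e\le\frac{\diam S}{\rho_e}.
\end{equation}
The last two inequalities hold because $\frac12\diam S\le D(x_0)\le\diam S$ for $x_0\in S$. The first is Robinson's argument. If $\mu=\lambda_e(h(x_0))>0$ and $r=-\lambda_e(h(x))>0$, then $x'=(\mu x+rx_0)/(\mu+r)$ belongs to $S$, and $\|x-x'\|=(r/\mu)\|x'-x_0\|\le rD(x_0)/\mu$.

The worst loss in Robinson's bound and the worst instability of the best constant are
\[
\Gamma_e:=\sup\frac{R_e(A,b)}{H_e(A,b)},\qquad
\Sigma_e:=\sup\Big\{\frac{H_e(A,b')}{H_e(A,b)}:\ \|b'-b\|_e\le\frac{\rho_e(A,b)}2\Big\}.
\]
Both suprema range over all admissible pairs $(A,b)$, with any $n$ and any norm on $\R^n$. They depend only on $K$ and $e$, and both are at least $1$.

\section{Properties of Gromov Hyperbolic Cones}

In this section, we express hyperbolicity in terms of the supporting hyperplanes of $K$. The vector $e\in\Int K$ is fixed. We first show that each section of a Gromov hyperbolic cone contains a point at comparable distances from all the hyperplanes that support $K$ along the section.

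\begin{definition}
{\rm Let $K$ be smooth, let $L\subset\R^m$ be a linear subspace, and let $\Theta\ge1$. A point $w\in L\cap\Int K$ is \textit{$\Theta$-central} in $L$ if $\ip{\alpha}{w}\le\Theta\lambda_e(w)$ whenever $\alpha$ is the normal at a nonzero point of $L\cap\bd K$.}
\end{definition}

\begin{proposition}\label{central}
If $K$ is Gromov hyperbolic, then every linear subspace $L$ that meets $\Int K$ has an $\exp(4\Delta_e)$-central point.
\end{proposition}

\begin{proof}
The cone is smooth by Theorem \ref{known}. Let $w$ maximize $\lambda_e$ on $\{y\in L\cap K:\|y\|_e=1\}$. By \eqref{hilbert}, $w$ minimizes $d_K(e,\cdot)$ on $L\cap\Int K$. Take a nonzero $\xi\in L\cap\bd K$ with normal $\alpha$, and put $y=w+t\xi$ with $t>0$.

We begin with a standard estimate for nearest points in hyperbolic spaces. By \eqref{product}, the continuous function $z\mapsto(w|z)-(z|y)$ is nonnegative at $w$ and nonpositive at $y$. So it vanishes at some $z\in[w,y]$, and there $(w|z)=(z|y)\le(w|y)+\Delta_e$. By \eqref{hilbert}, $(w|z)+(z|y)=(w|y)+d_K(e,z)$. Hence
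\[
d_K(e,w)\le d_K(e,z)\le(w|y)+2\Delta_e,
\]
that is, $d_K(e,w)+d_K(w,y)-d_K(e,y)\le4\Delta_e$. This can be written as
\[
\frac{M(e/w)M(w/y)}{M(e/y)}\cdot\frac{M(y/w)M(w/e)}{M(y/e)}\le\exp(4\Delta_e).
\]
The second fraction is at least $1$. We have $M(w/y)=1$, because $w\preceq y$ and $\ip{\alpha}{w}=\ip{\alpha}{y}>0$. Since $M(e/\cdot)=1/\lambda_e(\cdot)$, we obtain
\[
t\,\lambda_e(\xi+w/t)=\lambda_e(y)\le\exp(4\Delta_e)\lambda_e(w).
\]
As $t\to\infty$, the left-hand side tends to $\ip{\alpha}{w}$. $\hfill\Box$
\end{proof}

For the converse, we need only two-dimensional sections, and we do not assume smoothness.

\begin{definition}
{\rm A pair $(\xi,\eta)\in K\times K$ is a \textit{normalized chord} with respect to $e$ if $\xi+\eta\in\Int K$ and there are $\alpha,\beta\in B_e$ with
\begin{equation}\label{chord}
\ip{\alpha}{\xi}=\ip{\beta}{\eta}=0,\qquad\ip{\alpha}{\eta}=\ip{\beta}{\xi}=1.
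\end{equation}
We denote by $\Lambda_e$ the supremum of $1/\lambda_e(\xi+\eta)$ over all normalized chords.}
\end{definition}

Let $P$ be a two-dimensional subspace that meets $\Int K$. Then $P\cap K$ is generated by two vectors $\xi_0,\eta_0\in\bd K$ whose strictly positive combinations lie in $\Int K$. Choose $\alpha,\beta\in B_e$ vanishing at $\xi_0,\eta_0$, respectively. Then
\begin{equation}\label{normalize}
\big(\xi_0/\ip{\beta}{\xi_0},\ \eta_0/\ip{\alpha}{\eta_0}\big)
\end{equation}
is a normalized chord that generates $P\cap K$. Note that $\Lambda_e\ge1$, since $\lambda_e(\xi+\eta)\le\ip{\alpha}{\xi+\eta}=1$.

The next lemma is the key step. It compares the two ends of a chord by applying the definition of $\Lambda_e$ to a second chord.

\begin{lemma}\label{ends}
If $\Lambda:=\Lambda_e<\infty$, then every normalized chord $(\xi,\eta)$ satisfies
\[
\eta\preceq4\Lambda^2\xi+2\Lambda e,\qquad\|\eta\|_e\le6\Lambda^2\|\xi\|_e,
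\]
and the same inequalities hold with $\xi$ and $\eta$ interchanged.
\end{lemma}

\begin{proof}
Let $\alpha,\beta$ be as in \eqref{chord}, and put $N=2\Lambda>1$. The first inequality says that $\ip{\gamma}{\eta}\le N^2\ip{\gamma}{\xi}+N$ for every $\gamma\in B_e$. Fix $\gamma\in B_e$. We may assume that $\ip{\gamma}{\eta}>N$. The function
\[
\varphi(t):=\min\{\ip{\gamma'}{\xi}:\gamma'\in B_e,\ \ip{\gamma'}{\eta}=t\},\qquad 0\le t\le\|\eta\|_e,
\]
is finite, convex and nonnegative, and $\varphi(1)=0$. Since $N$ is an interior point of its domain, $\varphi$ has a subgradient $a$ at $N$. With $\tau:=aN-\varphi(N)$, we have
\begin{equation}\label{subgradient}
\varphi(t)\ge at-\tau\qquad\forall t\in[0,\|\eta\|_e].
\end{equation}
Taking $t=1$ gives $a(N-1)\ge\varphi(N)\ge0$. Therefore $0\le a\le\tau\le aN$.

Set $\xi':=\xi-a\eta+\tau e$. By \eqref{subgradient}, every element of $B_e$ is nonnegative at $\xi'$, so $\xi'\in K$. If $\alpha'\in B_e$ attains the minimum defining $\varphi(N)$, then
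\[
\ip{\alpha'}{\xi'}=0,\quad\ip{\alpha'}{\eta}=N,\quad\ip{\beta}{\eta}=0,\quad\ip{\beta}{\xi'}=1+\tau.
\]
No $\gamma'\in B_e$ vanishes at both $\eta$ and $\xi'$, because $\ip{\gamma'}{\eta}=0$ implies $\ip{\gamma'}{\xi'}=\ip{\gamma'}{\xi+\eta}+\tau>0$. Thus $(\xi'/(1+\tau),\eta/N)$ is a normalized chord. Testing the sum of its ends against the original vector $\alpha$, we get
\[
\frac2N=\frac1\Lambda\le\Big\langle\alpha,\frac{\xi'}{1+\tau}+\frac\eta N\Big\rangle=\frac{\tau-a}{1+\tau}+\frac1N\le aN+\frac1N.
\]
Hence $a\ge N^{-2}$. By \eqref{subgradient},
\[
\ip{\gamma}{\xi}\ge\varphi(\ip{\gamma}{\eta})\ge a(\ip{\gamma}{\eta}-N)\ge N^{-2}(\ip{\gamma}{\eta}-N),
\]
as required. The norm estimate follows because $\|\xi\|_e\ge\ip{\beta}{\xi}=1$. Finally, $(\eta,\xi)$ is also a normalized chord. $\hfill\Box$
\end{proof}

\begin{lemma}\label{interior}
Assume that $\Lambda:=\Lambda_e<\infty$. If $x,y\in\Int K$ and $\|x\|_e=\|y\|_e=1$, then
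\[
y\preceq240\Lambda^6x+122\Lambda^6\lambda_e(x+y)\,e.
\]
\end{lemma}

\begin{proof}
We may assume that $x\ne y$, so that $x$ and $y$ span a two-dimensional subspace $P$. Let $(\xi,\eta)$ be a normalized chord generating $P\cap K$. Write
\[
x+y=s\xi+t\eta,\qquad x=s_1\xi+t_1\eta,\qquad 0\le s_1\le s,\quad0\le t_1\le t.
\]
After interchanging $\xi$ and $\eta$ if necessary, we have $t\le s$. Put $\delta=\lambda_e(x+y)$. From $x+y\succeq t(\xi+\eta)\succeq(t/\Lambda)e$ we get $t\le\Lambda\delta$. Applying Lemma \ref{ends} to $t\eta$ and to $t_1\xi$ gives
\begin{equation}\label{two}
y\preceq s\xi+t\eta\preceq5\Lambda^2s\,\xi+2\Lambda^2\delta e,\qquad
(s_1+t_1)\xi\preceq4\Lambda^2x+2\Lambda^2\delta e.
\end{equation}
The same lemma gives $1=\|x\|_e\le6\Lambda^2(s_1+t_1)\|\xi\|_e$, while $s\|\xi\|_e\le\|x+y\|_e\le2$. Hence $s\le12\Lambda^2(s_1+t_1)$. Together with \eqref{two}, this yields
\[
y\preceq60\Lambda^4\big(4\Lambda^2x+2\Lambda^2\delta e\big)+2\Lambda^2\delta e,
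\]
and the assertion follows. $\hfill\Box$
\end{proof}

\begin{proposition}\label{converse}
For every regular cone $K$ and every $e\in\Int K$, we have $\Delta_e\le12\log(3\Lambda_e)$.
\end{proposition}

\begin{proof}
Assume that $\Lambda:=\Lambda_e<\infty$, and put $\kappa=245\Lambda^6$. We follow the usual passage from thin triangles to Gromov's inequality, with Lemma \ref{interior} supplying the thinness. Take $x,y,z\in\Int K$, scaled to have $\|\cdot\|_e$-norm one. Let
\[
\varepsilon:=\exp\big(-\min\{(x|y),(y|z)\}\big),
\]
and put $x'=x+\varepsilon e$, $y'=y+\varepsilon e$, $z'=z+\varepsilon e$.

By \eqref{hilbert} and \eqref{product}, $\lambda_e(x+y)=\|x+y\|_e\exp(-d_K(e,x+y))\le2\varepsilon$. So Lemma \ref{interior} gives $y'\preceq\kappa x'$ and $x'\preceq\kappa y'$. The same holds for $y'$ and $z'$. Hence $d_K(x',z')\le4\log\kappa$.

Again by \eqref{hilbert} and \eqref{product}, $\lambda_e(x)=\exp(-d_K(e,x))\le\varepsilon$. Therefore
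\[
d_K(x,x')=d_K(e,x)-d_K(e,x')=d_K(e,x)-\log\frac{1+\varepsilon}{\lambda_e(x)+\varepsilon}\le d_K(e,x)+\log(2\varepsilon),
\]
and likewise for $z$. The triangle inequality now gives
\[
d_K(x,z)\le d_K(e,x)+d_K(e,z)+2\log(2\varepsilon)+4\log\kappa.
\]
This means that $(x|z)\ge\min\{(x|y),(y|z)\}-\log(2\kappa^2)$. Since $2\kappa^2=120050\,\Lambda^{12}\le(3\Lambda)^{12}$, the result follows. $\hfill\Box$
\end{proof}

\section{Best Error Bound Constants for Cone-Affine Inclusions}

We now connect central points and normalized chords with the inclusion \eqref{inclusion}. Again $e\in\Int K$ is fixed. The first formula in the next lemma is a special case of known characterizations of error bound constants (cf.\ \cite{Camacho,LewisPang}). We prove it together with the second one.

\begin{lemma}\label{formulas}
Assume that $K$ is smooth, $A\ne0$, $b\notin\Img A$, and the SCQ holds. For $x\in\bd S$, let $\alpha_x$ be the normal at $h(x)$. Then $A^*\alpha_x\neq0$, and
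\begin{equation}\label{HD}
H_e(A,b)=\sup_{x\in\bd S}\frac1{\|A^*\alpha_x\|_*},\qquad
D(x_0)=\sup_{x\in\bd S}\frac{\ip{\alpha_x}{\sigma h(x_0)}}{\|A^*\alpha_x\|_*}
\end{equation}
whenever $\sigma\in\{1,-1\}$ and $\sigma h(x_0)\in\Int K$.
\end{lemma}

\begin{proof}
Since $K$ is pointed and $A\ne0$, we have $S\ne\R^n$. If $x\in\bd S$, then $h(x)\in\bd K$, and $h(x)\ne0$ because $b\notin\Img A$. So $\alpha_x$ is defined. The quantity $\ip{\alpha_x}{h(x')}=\ip{A^*\alpha_x}{x'-x}$ is positive at a Slater point $x'$, whence $A^*\alpha_x\ne0$. The concave function $\lambda_e\circ h$ has gradient $A^*\alpha_x$ at $x$. By \cite[Corollary 23.7.1]{Rockafellar}, $N_S(x)$ is the ray generated by $\nu_x:=-A^*\alpha_x/\|A^*\alpha_x\|_*$. Note that
\begin{equation}\label{identity}
\ip{\nu_x}{x-x'}=\frac{\ip{\alpha_x}{h(x')}}{\|A^*\alpha_x\|_*}\qquad\forall x'\in\R^n.
\end{equation}
For $x'\notin S$, separation at a nearest point of $S$ gives
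\begin{equation}\label{distance}
d(x',S)=\max_{x\in\bd S}\ip{\nu_x}{x'-x}=\max_{x\in\bd S}\frac{-\ip{\alpha_x}{h(x')}}{\|A^*\alpha_x\|_*}.
\end{equation}

Since $-\ip{\alpha_x}{h(x')}\le-\lambda_e(h(x'))$, we obtain the inequality $\le$ in the first formula. For the reverse inequality, fix $x\in\bd S$ and a unit vector $u$ with $\ip{\nu_x}{u}=1$. As $t\downarrow0$,
\[
d(x+tu,S)\ge t,\qquad-\lambda_e(h(x+tu))=t\|A^*\alpha_x\|_*+o(t).
\]
Thus $H_e\ge1/\|A^*\alpha_x\|_*$.

We turn to the second formula.

\noindent{\bf Case 1.} $\sigma=-1$. Here $S\subset x_0+S_\infty$, because $A(x-x_0)=h(x)-h(x_0)\in K$ for $x\in S$. Also $d(x_0+v,S)\le d(x_0,S)$ for $v\in S_\infty$. Hence $D(x_0)=d(x_0,S)$, and \eqref{distance} applies.

\noindent{\bf Case 2.} $\sigma=1$. Here $x_0+S_\infty\subset S$, so
\[
D(x_0)=\sup\{\ip{\nu}{x-x_0}:x\in S,\ \nu\in S_\infty^\circ,\ \|\nu\|_*\le1\}.
\]
The supremum does not change if $\nu$ is restricted to the unit vectors in the relative interior of $S_\infty^\circ$. That relative interior is also the relative interior of the domain of the support function of $S$. So each such $\nu$ attains its maximum over $S$ at some $x\in\bd S$, and then $\nu=\nu_x$; see \cite[Corollary 14.2.1, Theorem 23.4 and Corollary 23.5.3]{Rockafellar}. Conversely, every $\nu_x$ is a unit vector of $S_\infty^\circ$. Thus $D(x_0)=\sup_{x\in\bd S}\ip{\nu_x}{x-x_0}$, and \eqref{identity} gives the formula. $\hfill\Box$
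\end{proof}

\begin{lemma}\label{transfer}
Under the assumptions of Lemma \ref{formulas}, suppose that $L=\Img A+\R b$ has a $\Theta$-central point. Then $H_e(A,b)\le R_e(A,b)\le\Theta H_e(A,b)$.
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{HD}, since $\ip{\alpha_x}{y}\ge\lambda_e(y)$ for all $y$. Let $w=Au+sb$ be $\Theta$-central. If $s\ne0$, put $x_0=u/s$ and $\sigma=s/|s|$. Then $\sigma h(x_0)=w/|s|$ is $\Theta$-central, and \eqref{HD} gives $D(x_0)\le\Theta\lambda_e(\sigma h(x_0))H_e$. If $s=0$, we apply this to $w+tb$ with small $t>0$. That point is $\Theta_t$-central with
\[
\Theta_t=\frac{\Theta\lambda_e(w)+t\|b\|_e}{\lambda_e(w)-t\|b\|_e},
\]
and $\Theta_t\to\Theta$ as $t\downarrow0$. $\hfill\Box$
\end{proof}

In the opposite direction, each normalized chord $(\xi,\eta)$ gives an inclusion in one variable. Put
\begin{equation}\label{test}
h_0(x)=(1-x)\xi+(1+x)\eta,\qquad g=\lambda_e\circ h_0,\qquad\delta=\lambda_e(\xi+\eta).
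\end{equation}
The function $g$ is concave, $g(\pm1)=0$ and $g(0)=\delta>0$. We have
\begin{equation}\label{g}
g(x)\le1-|x|,\qquad g(x)\le\delta(1+|x|)\qquad\forall x\in\R.
\end{equation}
The first inequality follows by testing $h_0(x)$ against $\alpha$ and $\beta$ from \eqref{chord}, and the second follows from concavity. In particular, the inclusion $h_0(x)\in K$ is admissible, with solution set $[-1,1]$.

\begin{lemma}\label{lower}
For every regular cone, $\Lambda_e\le\Gamma_e$ and $\Lambda_e\le12\Sigma_e$.
\end{lemma}

\begin{proof}
Fix a normalized chord. For the inclusion $h_0(x)\in K$, the inequalities \eqref{g} give $H_e\le1$ and $R_e=\inf_{|x|<1}(1+|x|)/g(x)=1/\delta$. Hence $1/\delta\le\Gamma_e$.

It remains to show that $1/\delta\le12\Sigma_e$. Since $\Sigma_e\ge1$, we may assume that $\delta\le1/6$. Consider
\[
h_1(x)=h_0(x)+3\delta(1-x)e,\qquad G(x)=\lambda_e(h_1(x))=g(x)+3\delta(1-x).
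\]
We have $G(-1)=6\delta$, $G(1)=0$, and $G(x)\le1-x$ for $x\ge1$. By \eqref{g}, the number $1$ is a supergradient of $g$ at $-1$. So all difference quotients of $G$ on $(-\infty,-1]$ are at least $1-3\delta\ge1/2$. The inclusion $h_1(x)\in K$ is therefore admissible, with $H_e\le2$ and $\rho_e\ge6\delta$.

Let $s=G(1/2)$. By \eqref{g}, $0<s\le3\delta\le\rho_e/2$. The concave function $G-s$ is positive at $-1$ and vanishes at $1/2$. Hence the point $1$ is at distance $1/2$ from the solution set of the perturbed inclusion $h_1(x)-se\in K$, and its residual is $s$. The best constant of the perturbed inclusion is thus at least $1/(2s)\ge1/(6\delta)$. It follows that $\Sigma_e\ge1/(12\delta)$. $\hfill\Box$
\end{proof}

For an admissible pair and $c\in\R^n$, put $v(c):=\min_{x\in S}\ip{c}{x}$. A \textit{Lagrange multiplier for} $c$ is a vector $z\in K^*$ such that $A^*z=c$ and $\ip{z}{h(\bar x)}=0$ at a minimizer $\bar x$. For a Slater point $x_0$, it satisfies
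\begin{equation}\label{slater}
\|z\|_2\,d(h(x_0),\bd K)\le\ip{z}{h(x_0)}=\ip{c}{x_0}-v(c).
\end{equation}
This is the classical Slater bound on multipliers. We can now prove the main theorem.

\begin{theorem}\label{main}
For a regular cone $K\subset\R^m$ with $m\ge3$, the following are equivalent:

(i) $K$ is Gromov hyperbolic;

(ii) there is $C>0$ such that every admissible pair satisfies
\[
\frac1C\cdot\frac{\diam S}{\rho(A,b)}\le H(A,b)\le\frac{\diam S}{\rho(A,b)};
\]

(iii) there are $\varepsilon\in(0,1)$ and $C>0$ such that $H(A,b')\le C\,H(A,b)$ whenever $(A,b)$ is admissible and $\|b'-b\|_2\le\varepsilon\rho(A,b)$;

(iv) there is $C>0$ such that every admissible pair has a Slater point $x_0$ with
\[
\ip{c}{x_0}-v(c)\le C\,\|z\|_2\,d(h(x_0),\bd K)
\]
for every $c\in\R^n$ and every Lagrange multiplier $z$ for $c$.

Moreover, for every $e\in\Int K$, with infinite values allowed,
\begin{equation}\label{quantitative}
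\tfrac13\exp(\Delta_e/12)\le\Gamma_e\le\exp(4\Delta_e),\qquad\tfrac1{24}\Gamma_e\le\Sigma_e\le6\Gamma_e.
\end{equation}
\end{theorem}

\begin{proof}
Fix $e\in\Int K$. We first prove \eqref{quantitative}. If $\Delta_e=\infty$, then $\Lambda_e=\infty$ by Proposition \ref{converse}, and $\Gamma_e=\Sigma_e=\infty$ by Lemma \ref{lower}. So assume that $\Delta_e<\infty$. Then $K$ is smooth. The lower bound on $\Gamma_e$ follows from Proposition \ref{converse} and Lemma \ref{lower}. The upper bound follows from Proposition \ref{central} and Lemma \ref{transfer}.

To compare $\Gamma_e$ and $\Sigma_e$, let $(A,b)$ be admissible and $\|b'-b\|_e\le\rho_e/2$. Choose $x_0$ with $\lambda_e(h(x_0))=\rho_e$. Then $\lambda_e(Ax_0+b')\ge\rho_e/2$. If $x\in S(A,b')$, then $\lambda_e(h(x))\ge-\rho_e/2$, so $\frac23x+\frac13x_0\in S$ and $\|x-x_0\|\le\frac32\diam S$. By \eqref{basic},
\[
H_e(A,b')\le R_e(A,b')\le\frac{3\diam S}{\rho_e}\le6R_e(A,b)\le6\Gamma_eH_e(A,b).
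\]
Thus $\Sigma_e\le6\Gamma_e$.

Next, take $x,x'\in S$ and a dual unit vector $\nu$ with $\ip{\nu}{x-x'}=\|x-x'\|=\diam S$. Then $\nu\in N_S(x)$ and $-\nu\in N_S(x')$, so $\nu_x=\nu=-\nu_{x'}$. By \eqref{HD} and \eqref{identity}, both $\ip{\alpha_x}{h(x')}$ and $\ip{\alpha_{x'}}{h(x)}$ are at least $\diam S/H_e$. In particular, $h(x)$ and $h(x')$ are linearly independent. Since $K$ is smooth, \eqref{normalize} gives a normalized chord $(sh(x),th(x'))$ with $0<s,t\le H_e/\diam S$. Therefore
\[
\frac1{\Lambda_e}\le\lambda_e\big(sh(x)+th(x')\big)\le(s+t)\rho_e\le\frac{2H_e\rho_e}{\diam S}\le\frac{2H_e}{R_e}.
\]
Hence $\Gamma_e\le2\Lambda_e\le24\Sigma_e$, and \eqref{quantitative} is proved.

Passing from $\|\cdot\|_e$ to $\|\cdot\|_2$ changes $H$, $\rho$ and the distance to $\bd K$ by factors bounded in terms of $K$ and $e$. By \eqref{robinson} and \eqref{basic}, (ii) is therefore equivalent to $\Gamma_e<\infty$, and hence to (i).

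For the same reason, $\Sigma_e<\infty$ implies (iii). Conversely, assume (iii). Let $(A,b)$ be admissible and $\|b'-b\|_e\le\rho_e(A,b)/2$. Put $b_k=b+(k/N)(b'-b)$ for $0\le k\le N$. Each pair $(A,b_k)$ is admissible with $\rho_e(A,b_k)\ge\rho_e(A,b)/2$, so $\|b_{k+1}-b_k\|_e\le\rho_e(A,b_k)/N$. For some $N$ depending only on $K$, $e$ and $\varepsilon$, condition (iii) applies to every step. This gives $H(A,b')\le C^NH(A,b)$, so $\Sigma_e<\infty$. By \eqref{quantitative}, (iii) is equivalent to (i).

Assume (i), and put $\Theta=\exp(4\Delta_e)$. By Proposition \ref{central} and \eqref{positive}, each admissible pair has a point $x_0$ such that $h(x_0)$ is $\Theta$-central in $\Img A+\R b$. A nonzero multiplier has the form $z=\ip{z}{e}\alpha_{\bar x}$, where $\bar x\in\bd S$ is a minimizer. By the equality in \eqref{slater},
\[
\ip{c}{x_0}-v(c)\le\Theta\ip{z}{e}\lambda_e(h(x_0))\le\Theta\|e\|_2\|z\|_2\,\lambda_e(h(x_0)).
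\]
This is trivial for $z=0$, and it implies (iv).

Finally, assume (iv) and apply it to the inclusion $h_0(x)\in K$ from \eqref{test}. The vectors $\alpha$ and $\beta$ in \eqref{chord} are multipliers for $c=1$ and $c=-1$, respectively, and $v(\pm1)=-1$. Since $B_e$ is bounded, (iv) and \eqref{g} give
\[
1+|x_0|\le C'g(x_0)\le C'\delta(1+|x_0|),
\]
where $C'$ does not depend on the chord. Hence $\Lambda_e\le C'$, and (i) follows from Proposition \ref{converse}. $\hfill\Box$
\end{proof}

The two-sided estimate does not require a bounded solution set.

\begin{theorem}\label{unbounded}
Let $K$ be Gromov hyperbolic and $e\in\Int K$. If $A\ne0$, $b\notin\Img A$ and the SCQ holds, then
\[
\exp(-4\Delta_e)\,R_e(A,b)\le H_e(A,b)\le R_e(A,b),
\]
where infinite values are allowed.
\end{theorem}

\begin{proof}
Combine Theorem \ref{known}, Proposition \ref{central} and Lemma \ref{transfer}. $\hfill\Box$
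\end{proof}

\begin{remark}
The other consistent inclusions with $A\ne0$ over such a cone are simpler. If $b\notin\Img A$ and the SCQ fails, then $H_e=\infty$ by \cite[Sect.~5]{HHTT}. If $b\in\Img A$, translation and homogeneity give $H_e(A,b)=\sup\{d(x,S_\infty):Ax+e\in K\}$.
\end{remark}

\begin{remark}
The inequality \eqref{robinson} also holds for the nonlinear $K$-concave maps considered in \cite{HHTT}, but in that class it cannot be reversed for any cone. For $h(x)=\frac{1-x^{2k}}{2k}\,e$, we have $S=[-1,1]$, $H_e=1$ and $\rho_e=1/(2k)$.
\end{remark}

By Theorem \ref{known}, the properties in Theorem \ref{main} fail for every nonsmooth cone. This includes $\R^m_+$ and the cones of positive semidefinite matrices of order at least three. They can also fail for a smooth cone.

\begin{example}\label{example}
Let $Q\subset\R^2$ be the union of $\{u_1\le0,\ u_1^2+u_2^2\le1\}$ and $\{u_1\ge0,\ u_1^4+u_2^4\le1\}$. This body is strictly convex with $C^1$ boundary. So the cone $K\subset\R^3$ generated by $\{1\}\times Q$ is smooth and semialgebraic. Take $e=(1,0,0)$ and $s\in(0,1)$. The boundary points
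\[
\xi_0=\big(1,-s^2,(1-s^4)^{1/2}\big),\qquad\eta_0=\big(1,s,(1-s^4)^{1/4}\big)
\]
have normals $\alpha=(1,s^2,-(1-s^4)^{1/2})$ and $\beta=(1,-s^3,-(1-s^4)^{3/4})$. As $s\downarrow0$, both points tend to $(1,0,1)$, while
\[
\ip{\alpha}{\eta_0}=s^3+O(s^4),\qquad\ip{\beta}{\xi_0}=\tfrac54s^4+O(s^5).
\]
For the normalized chord $(\xi,\eta)$ in \eqref{normalize}, it follows that $\|\xi\|_e/\|\eta\|_e\to\infty$. Lemma \ref{ends} forces $\Lambda_e=\infty$, and Lemma \ref{lower} gives $\Gamma_e=\Sigma_e=\infty$.
\end{example}

\section{Error Bound Constants for $p$-Cones and Second-Order Cones}

For $1<p<\infty$, let $q=p/(p-1)$ and
\[
\mathcal K_p:=\{(t,u)\in\R\times\R^{m-1}:t\ge\|u\|_p\}.
\]
This cone is smooth \cite[Sect.~3]{HHTT}. With $e=(1,0,\ldots,0)$, we have $\lambda_e(t,u)=t-\|u\|_p$ and $\|(t,u)\|_e=|t|+\|u\|_p$. Write $j(s)=|s|^{p-1}\operatorname{sign}s$, and apply $j$ to vectors coordinatewise. If $\|u\|_p=1$, the normal at $(1,u)$ is $(1,-j(u))$.

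We use a bound on the symmetry coefficient of a Bregman distance. This coefficient was introduced in \cite{BBT} and is studied for powers in \cite{Nilsson}. We include a short proof of the bound.

\begin{lemma}\label{scalar}
Put $E_p(s,t)=|s|^p/p-|t|^p/p-j(t)(s-t)$. For all real $s$ and $t$,
\[
(j(s)-j(t))(s-t)\le2\max\{p,q\}\,E_p(s,t).
\]
\end{lemma}

\begin{proof}
Let $p\ge2$. The case $t=0$ is clear, and otherwise we may take $t=1$ by homogeneity and symmetry. The assertion becomes
\[
|s|^p+j(s)+s-3-2p(s-1)\ge0.
\]
For $s\ge0$, this follows by adding the tangent inequalities at $1$ for the convex functions $s^p$, $s^{p-1}$ and $s$. For $s<0$, the left-hand side is at least $|s|^p-|s|^{p-1}+1>0$. The case $p<2$ follows from the result for $q$, because $E_p(s,t)=E_q(j(t),j(s))$ and the function $j$ associated with $q$ is the inverse of the one associated with $p$. $\hfill\Box$
\end{proof}

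\begin{theorem}\label{pcone}
Let $K=\mathcal K_p$ and $e=(1,0,\ldots,0)$. If $A\ne0$, $b\notin\Img A$ and the SCQ holds, then
\[
H_e(A,b)\le R_e(A,b)\le2\max\{p,q\}\,H_e(A,b).
\]
Moreover, $p\le\Gamma_e\le2\max\{p,q\}$ in every dimension $m\ge3$.
\end{theorem}

\begin{proof}
Put $\Theta=2\max\{p,q\}$ and $L=\Img A+\R b$. Let $u_0$ minimize $\|\cdot\|_p$ on the affine set $V=\{u:(1,u)\in L\}$. By the SCQ, $\|u_0\|_p<1$. By optimality, $\ip{j(u_0)}{u-u_0}=0$ for all $u\in V$. Put $w=(1,u_0)$.

Each nonzero point of $L\cap\bd K$ is a positive multiple of $(1,u)$ for some $u\in V$ with $\|u\|_p=1$. Let $\alpha$ be its normal. Summing Lemma \ref{scalar} over the coordinates gives
\begin{align*}
\ip{\alpha}{w}&=\ip{j(u)}{u-u_0}=\ip{j(u)-j(u_0)}{u-u_0}\\
&\le\Theta\,\frac{1-\|u_0\|_p^p}{p}\le\Theta(1-\|u_0\|_p)=\Theta\lambda_e(w).
\end{align*}
So $w$ is $\Theta$-central, and Lemma \ref{transfer} applies.

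For the lower bound on $\Gamma_e$, take $h(x)=(1,x,c,0,\ldots,0)$ with $x\in\R$ and $0<c<1$. Then $S=[-a,a]$, where $a^p=1-c^p$. We have $R_e=a/(1-c)$, and $H_e=a^{1-p}$ by \eqref{HD}. The quotient $R_e/H_e=(1-c^p)/(1-c)$ tends to $p$ as $c\uparrow1$. $\hfill\Box$
\end{proof}

\begin{remark}
If $\R^n$ carries the maximum norm and $(A,b)$ is admissible, then $\diam S$ and $\rho_e$ are determined by $2n+1$ linear optimization problems over $K$. By \eqref{basic}, their quotient approximates $H_e$ within the factor $2\Gamma_e$. For $\mathcal K_p$, this factor is at most $4\max\{p,q\}$, whatever the dimensions and the data.
\end{remark}

For the second-order cone, the numerator in the second formula of \eqref{HD} can be made constant. This determines the best constant exactly.

\begin{theorem}\label{soc}
Let $K=\mathcal K_2$ and $e=(1,0,\ldots,0)$. Assume that $A\ne0$, $b\notin\Img A$ and the SCQ holds. Then $R_e(A,b)\le2H_e(A,b)$.

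Let $w$ be the orthogonal projection of $e$ onto $L=\Img A+\R b$. If $w=s(Ax_0+b)$ for some $s\ne0$ and $x_0\in\R^n$, which is always the case when $S$ is bounded, then
\begin{equation}\label{exact}
H(A,b)=\sqrt2\,H_e(A,b)=\frac{\sqrt2\,|s|\,D(x_0)}{2\|w\|_2^2-1}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\tau=\|w\|_2^2=\ip{w}{e}\le1$. For $y\in L\cap\Int K$, we have $\|y\|_2/\sqrt2<\ip{y}{e}=\ip{y}{w}\le\sqrt\tau\,\|y\|_2$. Hence $\tau>1/2$, and $\lambda_e(w)=\tau-\sqrt{\tau-\tau^2}>0$.

The normal at a point $\xi=(1,u)\in L\cap\bd K$ is $\alpha=2e-\xi$. Since $\ip{\xi}{w}=\ip{\xi}{e}=1$, we get
\[
\ip{\alpha}{w}=2\tau-1=\Big(1+\sqrt{\tfrac{1-\tau}{\tau}}\Big)\lambda_e(w)\le2\lambda_e(w).
\]
So $w$ is $2$-central, and $R_e\le2H_e$ by Lemma \ref{transfer}. If $S$ is bounded, the representation of $w$ exists by \eqref{positive}. Whenever it exists, \eqref{HD} gives $|s|D(x_0)=(2\tau-1)H_e$.

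It remains to compare the two norms. Every normal has Euclidean length $\sqrt2$. Hence $-\ip{\alpha_x}{y}\le\sqrt2\,d(y,K)$ for all $y$, and \eqref{distance} gives $H\le\sqrt2H_e$. Near a nonzero boundary point of $K$, we have $d(y,K)=\max\{0,-\lambda_e(y)\}/\sqrt2$. So the points $x+tu$ used in the proof of Lemma \ref{formulas} give $H\ge\sqrt2H_e$. $\hfill\Box$
\end{proof}

Our last result shows that the factor $2$ characterizes the second-order cone up to linear isomorphism. The cones so obtained include the circular cones.

\begin{theorem}\label{rigidity}
Every regular cone $K\subset\R^m$ with $m\ge3$ satisfies $\sup_{e\in\Int K}\Gamma_e\ge2$. Equality holds if and only if $K$ is the image of $\mathcal K_2$ under a linear bijection.
\end{theorem}

\begin{proof}
The number $\Gamma_e$ does not change when one linear bijection is applied to both $K$ and $e$. The linear automorphisms of $\mathcal K_2$ act transitively on its interior. So, by Theorems \ref{pcone} and \ref{soc}, a linear image of $\mathcal K_2$ has $\Gamma_e=2$ for all $e$. It now suffices to show that a cone with $\Gamma_y\le2$ for all $y\in\Int K$ is such an image.

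Fix $e\in\Int K$ and a two-dimensional subspace $P$ containing $e$. Let $(\xi,\eta)$ be a normalized chord generating $P\cap K$, with $\alpha,\beta$ as in \eqref{chord}. The map
\[
\pi y:=\ip{\beta}{y}\xi+\ip{\alpha}{y}\eta
\]
is a projection onto $P$. For $y\in\Int K$, its two summands form a normalized chord with respect to $y$, as the vectors $\alpha/\ip{\alpha}{y}$ and $\beta/\ip{\beta}{y}$ of $B_y$ show. By Lemma \ref{lower}, $\lambda_y(\pi y)\ge1/2$, that is, $2\pi y-y\in K$. Thus the involution $U_P:=2\pi-I$ maps $K$ onto itself, and its fixed space is $P$. Since it fixes $e$, it is an isometry of $\|\cdot\|_e$.

We finish with a classical symmetry argument. The linear isometries of $\|\cdot\|_e$ form a compact group, so they preserve some inner product. With respect to it, $U_P$ is the orthogonal reflection in $P$. Let $u,u'\in e^\perp$ be nonzero vectors of equal length. Take $P=\operatorname{span}\{e,v\}$, where $v=u+u'$ if $u'\ne-u$, and otherwise $v$ is a nonzero vector orthogonal to $e$ and $u$. The latter exists because $m\ge3$. In both cases $U_Pu=u'$.

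Therefore, whether $te+u$ belongs to $K$ depends only on $t$ and on the length of $u\in e^\perp$. In particular, $te+u\in K$ implies $te-u\in K$. Since $K$ is convex and pointed, it follows that $t>0$ unless $te+u=0$. The closed convex set $\{u\in e^\perp:e+u\in K\}$ is rotation invariant, contains a neighborhood of $0$, and contains no line. So it is a ball, and $K$ is a linear image of $\mathcal K_2$. $\hfill\Box$
\end{proof}

\section{Conclusions}

For smooth cones, the existence of a global error bound for an affine inclusion is decided by the classification in \cite{HHTT}. We have shown that uniform control of the constant corresponds to a stronger property, Gromov hyperbolicity. For strictly feasible inclusions with bounded solution sets, these are exactly the cones for which the best constant always has the order of the diameter divided by the Slater margin. They are also exactly the cones for which that constant is uniformly stable.

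We have not tried to optimize the exponents $1/12$ and $4$ in \eqref{quantitative}, and the exact value of $\Gamma_e$ for $\mathcal K_p$ remains open for $p\ne2$. Products of several second-order cones are not smooth. By Theorem \ref{main}, no quantity with the stability property (iii) can estimate their best constants within a fixed factor, so they require a different approach.

\begin{thebibliography}{99}

\bibitem{AzeCorvellec} Az\'e, D., Corvellec, J.-N.: On the sensitivity analysis of Hoffman constants for systems of linear inequalities. SIAM J. Optim. \textbf{12}, 913--927 (2002)

\bibitem{BBT} Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. \textbf{42}, 330--348 (2017)

\bibitem{Benoist} Benoist, Y.: Convexes hyperboliques et fonctions quasisym\'etriques. Publ. Math. Inst. Hautes \'Etudes Sci. \textbf{97}, 181--237 (2003)

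\bibitem{BridsonHaefliger} Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)

\bibitem{BurkeDeng} Burke, J.V., Deng, S.: Weak sharp minima revisited, Part III: error bounds for differentiable convex inclusions. Math. Program. \textbf{116}, 37--56 (2009)

\bibitem{BurkeTseng} Burke, J.V., Tseng, P.: A unified analysis of Hoffman's bound via Fenchel duality. SIAM J. Optim. \textbf{6}, 265--282 (1996)

\bibitem{Camacho} Camacho, J., C\'anovas, M.J., Parra, J.: From calmness to Hoffman constants for linear semi-infinite inequality systems. arXiv:2107.10000 (2021)

\bibitem{Chieu} Chieu, N.H., Trang, N.T.Q., Yen, N.T.H.: Revisiting the constant-rank constraint qualification for second-order cone programs. arXiv:2604.00365 (2026)

\bibitem{CVV} Colbois, B., Vernicos, C., Verovic, P.: Area of ideal triangles and Gromov hyperbolicity in Hilbert geometry. arXiv:math/0604389 (2006)

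\bibitem{Gromov} Gromov, M.: Hyperbolic groups. In: Essays in Group Theory, pp. 75--263. Springer, New York (1987)

\bibitem{Hoffman} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. \textbf{49}, 263--265 (1952)

\bibitem{HHTT} Huy, N.Q., Hung, N.H., Tuyen, N.V., Tuan, H.N.: Error bounds for a class of cone-convex inclusion problems. arXiv preprint (February 2025)

\bibitem{KarlssonNoskov} Karlsson, A., Noskov, G.A.: The Hilbert metric and Gromov hyperbolicity. Enseign. Math. \textbf{48}, 73--89 (2002)

\bibitem{LemmensNussbaum} Lemmens, B., Nussbaum, R.: Nonlinear Perron--Frobenius Theory. Cambridge University Press, Cambridge (2012)

\bibitem{LewisPang} Lewis, A.S., Pang, J.-S.: Error bounds for convex inequality systems. In: Generalized Convexity, Generalized Monotonicity: Recent Results, pp. 75--110. Kluwer, Dordrecht (1998)

\bibitem{LiSinger} Li, W., Singer, I.: Global error bounds for convex multifunctions and applications. Math. Oper. Res. \textbf{23}, 443--462 (1998)

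\bibitem{LuoTseng} Luo, Z.-Q., Tseng, P.: Perturbation analysis of a condition number for linear systems. SIAM J. Matrix Anal. Appl. \textbf{15}, 636--660 (1994)

\bibitem{NgYang} Ng, K.F., Yang, W.H.: Error bounds for abstract linear inequality systems. SIAM J. Optim. \textbf{13}, 24--43 (2002)

\bibitem{Nilsson} Nilsson, M., Giselsson, P.: The symmetry coefficient of positively homogeneous functions. arXiv preprint

\bibitem{Nishijima} Nishijima, M., Li, G., Louren\c{c}o, B.F.: Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013 (2026)

\bibitem{Pena} Pe\~na, J., Vera, J.C., Zuluaga, L.F.: New characterizations of Hoffman constants for systems of linear constraints. Math. Program. \textbf{187}, 79--109 (2021)

\bibitem{Robinson} Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM J. Control \textbf{13}, 271--273 (1975)

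\bibitem{Rockafellar} Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

\bibitem{RoshchinaTuncel} Roshchina, V., Tun\c{c}el, L.: Facially dual complete (nice) cones and lexicographic tangents. SIAM J. Optim. \textbf{29}, 2363--2387 (2019)

\bibitem{XiongFreund} Xiong, Z., Freund, R.M.: Level-set geometry and the theoretical performance of PDHG for conic linear optimization. arXiv:2609.19097 (2026)

\end{thebibliography}

\end{document}
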